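\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\DeclareMathOperator{\Span}{Span}

\title{The Complexity of Finite Termination for Quadratic Multiobjective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conjugate gradient method minimizes a strongly convex quadratic in at most $r$ steps if the Hessian has $r$ distinct eigenvalues. It has been unclear whether any multiobjective conjugate gradient or subspace minimization method can inherit this property. We answer the question for deterministic first-order methods. Given $m$ strongly convex quadratics, let $r$ be the number of distinct eigenvalues of the aggregated Hessian at the Pareto solution with the largest common decrease from the starting point. If the weights of that solution were known, $r$ conjugate gradient steps would find it. Without them, the optimal dimension-free number of Jacobian evaluations is $\Theta(r^m)$ for each fixed $m$. A subspace minimization method finds the solution exactly with $\binom{r+m}{m}$ evaluations. Conversely, if the condition number is unrestricted, every deterministic method needs $\binom{\lfloor r/2\rfloor+m-1}{m}$ evaluations in the worst case merely to reduce the standard merit function by a fixed fraction. With enough objectives the loss persists under a bound $\kappa$ on the condition number. For $m=\lceil\ln\kappa\rceil$ and a suitable $r=O(\ln^{11/2}\kappa)$, halving the merit function takes $\Theta(\sqrt\kappa)$ evaluations, the same order as with no assumption on the spectrum.

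\medskip
\noindent\textbf{Keywords} Multiobjective optimization $\cdot$ Subspace method $\cdot$ Conjugate gradient method $\cdot$ Finite termination $\cdot$ Oracle complexity

\noindent\textbf{Mathematics Subject Classification} 90C29 $\cdot$ 90C20 $\cdot$ 90C60
\end{abstract}

\section{Introduction}
We study the quadratic multiobjective optimization problem
\begin{equation}
\min_{x\in\R^n}F(x),\qquad F_i(x)=\tfrac12\dual{x,A_ix}+\dual{b_i,x},\quad i=1,\dots,m, \tag{MOP}\label{MOP}
\end{equation}
where every $A_i$ is symmetric and positive definite. It is the basic model on which the use of curvature by a multiobjective method is tested. Each Pareto solution minimizes a weighted sum of the objectives, but the weights that lead to a good solution are rarely known beforehand.

The descent methods of Mukai \cite{M} and of Fliege and Svaiter \cite{FS} therefore generate weights as they run. Lucambio P\'erez and Prudente \cite{LP} brought nonlinear conjugate gradient methods into this framework. Chen, Tang and Yang \cite{CTY}, following Yuan and Stoer \cite{YS}, replaced the conjugate parameter by a minimization over a two-dimensional subspace, and called the result SMBBMO. Further subspace methods appear in \cite{CY,HL}.

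For one objective, conjugacy gives two things. The first is a bound of order $\sqrt\kappa$ on the number of steps, where $\kappa$ is the condition number. Accelerated gradient methods share this bound, and it is available for several objectives \cite[Section 2.3]{Nes}. The second is particular to conjugate gradients: the method adapts to the spectrum. If the Hessian has $r$ distinct eigenvalues, it terminates within $r$ steps, whatever the dimension and the condition number \cite{HS}.

Little is known about the second property for (\ref{MOP}). The procedure of Fukuda, Gra\~na Drummond and Masuda \cite{FGM} terminates finitely, but it must be supplied with directions that are conjugate for all the Hessians. Chen, Tang and Yang \cite{CTY} point out that it is not known whether multiobjective conjugate gradient methods retain conjugacy even on quadratics. The lower bounds of Sampaio \cite{S} are lifted from single-objective problems, so they do not measure a loss caused by unknown weights. Perturbations are known to slow down conjugate gradient recurrences \cite{G,KL}, but those results concern particular iterations.

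We ask whether \emph{any} choice of subspace, model or conjugate parameter can recover the property. As observed in \cite{CTY}, the relevant matrix is the aggregated Hessian $\sum_i\lambda_iA_i$. We take it at the Pareto solution that maximizes the common decrease from the starting point, and we suppose that it has at most $r$ distinct eigenvalues. Our results are as follows.

$\bullet$ \emph{Finite termination}. A subspace minimization method finds this solution with at most $\binom{r+m}{m}$ Jacobian evaluations. It knows neither $r$ nor the weights (Theorem \ref{upper}).

$\bullet$ \emph{Optimality of the exponent}. In the worst case over all dimensions and condition numbers, every deterministic first-order method needs $\binom{\lfloor r/2\rfloor+m-1}{m}$ evaluations (Theorem \ref{lower}). This holds even if the method only has to reduce the merit function by a fixed fraction, and is free to approach any Pareto solution. The complexity is thus $\Theta(r^m)$ for fixed $m$. Termination in $O(r)$ evaluations is already impossible for two objectives.

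$\bullet$ \emph{Bounded condition number}. With $\lceil\ln\kappa\rceil$ objectives and condition number at most $\kappa$, every deterministic method needs $\Omega(\sqrt\kappa)$ evaluations on some problem that conjugate gradients with the right weights solve in $O(\ln^{11/2}\kappa)$ steps (Theorem \ref{robust}).

The subspace in the first result is borrowed from parametric model reduction \cite{D,W}. The main contribution is the pair of lower bounds. They use a resisting oracle in the manner of Nemirovsky \cite{Nem}. The new difficulty is that, after far more than $r$ queries, the answers must still be consistent with a weighted Hessian that has only $r$ eigenvalues.

Section \ref{sec2} fixes the notation and the class of methods. Section \ref{sec3} presents the finitely terminating method. The two lower bounds are proved in Section \ref{sec4}, and Section \ref{sec5} lists the questions that remain.

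\section{Preliminaries}\label{sec2}
We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the unit simplex in $\R^m$, and $JF$ for the Jacobian of $F$. Norms are Euclidean or spectral unless stated otherwise. The symbol $\preceq$ denotes the componentwise order on vectors and the semidefinite order on matrices, and $\nm{x}_H^2=\dual{x,Hx}$ for $H\succeq0$. For any family $M_1,\dots,M_m$ and any $\lambda\in\R^m$ we put $M_\lambda=\sum_i\lambda_iM_i$. The \emph{condition number} of (\ref{MOP}) is the ratio of the largest to the smallest eigenvalue occurring among $A_1,\dots,A_m$. After a translation, the starting point is $x^0=0$ and $F(x^0)=0$.

\begin{definition}
A point $x$ is a \emph{Pareto solution} if $F(y)\preceq F(x)$ implies $F(y)=F(x)$.
\end{definition}

Progress is measured by the merit function
\[
u_0(x)=\sup_{y\in\R^n}\min_{i\in[m]}\{F_i(x)-F_i(y)\}.
\]
It is nonnegative and vanishes exactly at the weakly Pareto solutions \cite[Theorem 3.1]{TFY}. For strictly convex objectives these are the Pareto solutions.

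\begin{definition}
The \emph{balanced solution} $x^*$ is the unique minimizer of $\varphi=\max_iF_i$. A vector $\lambda\in\Delta_m$ is a \emph{multiplier} at $x$ if
\begin{equation}\label{kkt}
A_\lambda x+b_\lambda=0\quad\text{and}\quad \lambda_i=0\ \text{ whenever }F_i(x)<\varphi(x).
\end{equation}
The class $\mathcal Q(m,r)$ consists of the problems (\ref{MOP}), in any dimension, for which $x^*$ has a multiplier $\lambda$ such that the \emph{aggregated Hessian} $A_\lambda$ has at most $r$ distinct eigenvalues.
\end{definition}

\begin{lemma}\label{basic}
A point has a multiplier if and only if it equals $x^*$. The point $x^*$ is a Pareto solution, $u_0(x^0)=-\varphi(x^*)$, and
\begin{equation}\label{merit}
u_0(x^0)+\min_iF_i(x)\le u_0(x)\le\varphi(x)-\varphi(x^*)\qquad\text{for all }x.
\end{equation}
\end{lemma}
\begin{proof}
A multiplier exists exactly when $0\in\partial\varphi(x)$. If $F(y)\preceq F(x^*)$, then $\varphi(y)\le\varphi(x^*)$ and so $y=x^*$. The formula for $u_0(x^0)$ follows from $F(x^0)=0$. For the left inequality take $y=x^*$. For the right one take, for each $y$, an index with $F_i(y)=\varphi(y)$.
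\end{proof}

\begin{definition}
A \emph{first-order method} is a deterministic rule that, in each dimension, chooses $x^k$ as an arbitrary function of $JF(x^0),\dots,JF(x^{k-1})$. For $\varepsilon\in[0,1)$, let $N_\varepsilon(m,r)$ be the least $N$ for which some first-order method achieves $\min_{k\le N}u_0(x^k)\le\varepsilon u_0(x^0)$ on every problem in $\mathcal Q(m,r)$.
\end{definition}

\begin{remark}
Function values add no information, since $F_i(x)=\frac12\dual{\nabla F_i(x)+\nabla F_i(x^0),x}$. Moreover, $JF$ is affine, so its values at $x^0$ and on a basis determine it on a subspace. A method that introduces one new direction per iteration can therefore be simulated with one evaluation per iteration, whatever line search or subspace search it performs. Up to an additive constant, our lower bounds apply to the iteration counts of SMBBMO and of the methods in \cite{LP}.
\end{remark}

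\section{Subspace minimization method with finite termination}\label{sec3}
\subsection{Selection of subspace}
Since the multiplier is unknown, we use a subspace that contains the Krylov subspace of every weighted sum. Let $e_i$ be the unit vectors of $\R^m$. For multi-indices $\alpha$ define
\begin{equation}\label{w}
w_{e_i}=b_i,\qquad w_\alpha=\sum_{i:\,\alpha_i\ge1}A_iw_{\alpha-e_i}\quad(|\alpha|\ge2),
\end{equation}
and let $\Omega_k=\Span\{w_\alpha:1\le|\alpha|\le k\}$. This is the moment-matching subspace of \cite{D,W}. Induction on $j$ gives
\begin{equation}\label{kry}
A_\lambda^{j-1}b_\lambda=\sum_{|\alpha|=j}\lambda^\alpha w_\alpha\in\Omega_k\qquad(1\le j\le k,\ \lambda\in\Delta_m).
\end{equation}

\subsection{The method and its termination}
The gradient differences $\nabla F_i(w_\alpha)-\nabla F_i(x^0)=A_iw_\alpha$ provide the products in (\ref{w}). They also determine $F$ and $JF$ on $\Omega_k$, so the model in the subspace is exact.

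\begin{algorithm}[ht]
\caption{\texttt{finitely\_terminating\_subspace\_minimization}}\label{alg}
Evaluate $JF(x^0)$ and set $w_{e_i}=\nabla F_i(x^0)$, $i\in[m]$\\
\For{$k=1,2,\dots$}{
Evaluate $JF(w_\alpha)$ for all $|\alpha|=k$\\
Compute the minimizer $z^k$ of $\varphi$ over $\Omega_k$\\
\If{$z^k$ has a multiplier}{\textbf{return} $z^k$}
Form $w_\alpha$ for $|\alpha|=k+1$ by (\ref{w})}
\end{algorithm}

\begin{theorem}\label{upper}
Algorithm \ref{alg} computes $z^k$ with $\binom{k+m}{m}$ Jacobian evaluations, and $F(z^k)\preceq F(x^0)$. Let $\lambda$ be a multiplier at $x^*$, and put $L=\max_i\nm{A_i}$ and $\Gamma=\max_i\nm{\nabla F_i(x^*)}$. For every polynomial $P$ of degree at most $k$ with $P(0)=1$,
\[
u_0(z^k)\le\varphi(z^k)-\varphi(x^*)\le\Gamma\nm{P(A_\lambda)x^*}+\tfrac L2\nm{P(A_\lambda)x^*}^2 .
\]
On $\mathcal Q(m,r)$ the algorithm returns $x^*$ after at most $\binom{r+m}{m}$ evaluations.
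\end{theorem}
\begin{proof}
There are $\binom{k+m}{m}$ multi-indices with $0\le|\alpha|\le k$, and $\varphi(z^k)\le\varphi(0)=0$. Since $A_\lambda x^*=-b_\lambda$, relation (\ref{kry}) shows that $y=x^*-P(A_\lambda)x^*$ lies in $\Omega_k$. Hence $\varphi(z^k)\le\varphi(y)$. The estimate follows from (\ref{merit}) by expanding each $F_i$ at $x^*$. For $k=r$, choose $P$ to vanish on the spectrum of $A_\lambda$.
\end{proof}

\section{Complexity analysis}\label{sec4}
\subsection{Extensions with prescribed eigenvalues}
A method learns each Hessian only on the span of its queries. We first describe when such partial information is consistent with a given spectrum.

Let $U\subset X\subset\R^n$ be subspaces and let $B:U\to X$ be linear. Denote by $\mathcal S(B)$ the linear space of symmetric operators $G$ on $X$ with
\[
\dual{Bu,Gu'}=\dual{u,GBu'}\qquad\text{for all }u,u'\in U .
\]
A symmetric operator that vanishes on $(B-\theta)U$ for some $\theta\in\R$ belongs to $\mathcal S(B)$.

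\begin{definition}
Let $\Theta\subset\R$ be finite. A \emph{resolution} of $(B,G)$ on $\Theta$ is a family of operators $W_\theta\succeq0$ on $X$, $\theta\in\Theta$, such that
\[
\sum_\theta W_\theta=G\qquad\text{and}\qquad\ker W_\theta\supset(B-\theta)U .
\]
It is \emph{strict} if all these inclusions are equalities. A resolution of $B$ means a resolution of $(B,I)$.
\end{definition}

A strict resolution of $B$ extends to any larger space $X'\supset X$: add $I/|\Theta|$ on the orthogonal complement of $X$ in $X'$. The next lemma is a finite-dimensional form of Naimark's dilation.

\begin{lemma}\label{dil}
Let $(W_\theta)$ be a resolution of $B$ on $\Theta$, and let $n\ge|\Theta|\dim X$. Then $B$ extends to a symmetric matrix on $\R^n$ with spectrum in $\Theta$, whose spectral projectors satisfy $\nm{E_\theta v}^2=\dual{v,W_\theta v}$ for $v\in X$. One may require $\operatorname{rank}E_\theta=\operatorname{rank}W_\theta$ for all but one prescribed $\theta$.
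\end{lemma}
\begin{proof}
The map $Jv=(W_\theta^{1/2}v)_\theta$ is an isometry from $X$ into $Y=\bigoplus_\theta\operatorname{range}W_\theta$. Enlarge the prescribed summand until $\dim Y=n$, and extend $J$ to an isometry of $\R^n$ onto $Y$. Let $D$ act as $\theta I$ on the summand with index $\theta$. Since $W_\theta^{1/2}Bu=\theta W_\theta^{1/2}u$, we have $JBu=DJu$ for $u\in U$. The required matrix is $J^{-1}DJ$.
\end{proof}

Both lower bounds make the objectives differ through the following matrices. Suppose that orthonormal vectors $d_1,d_2,\dots$ arrive one at a time. When $d_s$ arrives, choose orthonormal vectors $f_{s,1},\dots,f_{s,m}$ that are orthogonal to $d_1,\dots,d_s$ and to all earlier $f_{s',i}$. Put
\begin{equation}\label{K}
S_i=\sum_sf_{s,i}d_s^T,\qquad K_i=S_i+S_i^T .
\end{equation}
Later terms do not change $K_id_s$, and $\nm{K_i}\le2$. These matrices are finite pieces of a free semicircular system \cite{V}, but no free probability will be used.

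\subsection{Lower bound for a fixed number of objectives}
Let $\ell\ge1$. We say that $B:U\to X$ has \emph{height at most $\ell$} if there is no $v\ne0$ with $v,Bv,\dots,B^\ell v\in U$. The oracle will keep the height of the aggregated Hessian small by moving the weights slightly before each answer. The following lemma permits such moves. It plays the role that the strong spectral property plays in inverse eigenvalue problems \cite{B}.

\begin{lemma}\label{stab}
Suppose that $B$ has height at most $\ell$ and a strict resolution on a set $\Theta$ of $2\ell+1$ points. If $B':U\to X$ is close enough to $B$ and $G\in\mathcal S(B')$ is close enough to $I$, then $(B',G)$ has a strict resolution on $\Theta$.
\end{lemma}
\begin{proof}
The map $B$ has no eigenvector, so $B'-\theta$ is injective for $\theta\in\Theta$ and $B'$ near $B$. Choose matrices $Q_\theta(B')$, continuous in $B'$, whose columns form an orthonormal basis of the orthogonal complement of $(B'-\theta)U$ in $X$. For a family $Y=(Y_\theta)$ of symmetric matrices put
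\[
\Sigma_{B'}Y=\sum_\theta Q_\theta(B')Y_\theta Q_\theta(B')^T\in\mathcal S(B').
\]
Strict resolutions correspond to families with every $Y_\theta\succ0$.

We claim that $\Sigma_B$ maps onto $\mathcal S(B)$. Define $V_0=X$ and $V_{j+1}=\{u\in U:Bu\in V_j\}$. These spaces decrease, $V_1=U$ and $V_{\ell+1}=\{0\}$. The map $B$ induces injections $V_{j+1}/V_{j+2}\to V_j/V_{j+1}$. Take a basis of $V_\ell$, apply $B$, complete the result to a basis of $V_{\ell-1}$ modulo $V_\ell$, and continue. This gives a basis of $X$ of the form
\[
\{B^jv_a:0\le j\le\ell_a\},\qquad \ell_a\le\ell,
\]
in which the vectors with $j<\ell_a$ form a basis of $U$.

For $G\in\mathcal S(B)$, the number $\dual{B^iv_a,GB^jv_c}$ depends only on $a$, $c$ and $i+j$. Call it $h_{ac}(i+j)$. Since $\ell_a+\ell_c+1\le|\Theta|$, the Vandermonde systems
\[
\sum_\theta y^\theta_{ac}\theta^s=h_{ac}(s),\qquad0\le s\le\ell_a+\ell_c,
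\]
have solutions with $y_{ac}^\theta=y_{ca}^\theta$. The symmetric operators defined by $\dual{B^iv_a,W_\theta B^jv_c}=\theta^{i+j}y^\theta_{ac}$ vanish on $(B-\theta)U$ and sum to $G$. This proves the claim.

Rank is lower semicontinuous, and the dimension of a kernel is upper semicontinuous. For $B'$ near $B$ we therefore have
\[
\operatorname{rank}\Sigma_{B'}\ge\operatorname{rank}\Sigma_B=\dim\mathcal S(B)\ge\dim\mathcal S(B')\ge\operatorname{rank}\Sigma_{B'} .
\]
Thus $\Sigma_{B'}$ has constant rank and range $\mathcal S(B')$, and its pseudoinverse $\Sigma_{B'}^+$ is continuous. Let $Y$ describe the given resolution. Then $Y'=Y+\Sigma_{B'}^+(G-\Sigma_{B'}Y)$ solves $\Sigma_{B'}Y'=G$. It is close to $Y$, so its blocks are positive definite.
\end{proof}

Next we count the queries that a method needs to make the height large for all nearby weights at once. A \emph{history} of length $t$ consists of orthonormal vectors $b_1,\dots,b_m$, orthonormal vectors $d_1,\dots,d_t$, and linear maps $A_i:U_t\to\R^n$. Here, for $0\le s\le t$,
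\[
U_s=\Span\{d_1,\dots,d_s\},\qquad X_s=\Span\{b_1,\dots,b_m\}+U_s+\sum_iA_iU_s .
\]
The history is \emph{free} if, for $1\le s\le t$, the vectors $A_1d_s,\dots,A_md_s$ are linearly independent modulo $X_{s-1}+\R d_s$.

\begin{lemma}\label{free}
Consider a free history of length $t$.
\begin{itemize}
\item[(i)] There are vectors $g_\mu\in X_t$, depending polynomially on $\mu\in\R$, such that $\dual{g_\mu,b_i}=1$ and $g_\mu\perp(A_i-\mu)U_t$ for all $i$.
\item[(ii)] Let $U_{t+1}=U_t+\R d$ with $d\notin U_t$, and suppose that $t+1<\binom{\ell+m}{m}$. Then every nonempty relatively open set $O\subset\Delta_m$ contains a $\lambda$ for which
\begin{equation}\label{chain}
v,A_\lambda v,\dots,A_\lambda^{\ell-1}v\in U_t,\quad A_\lambda^\ell v\in U_{t+1}\qquad\Longrightarrow\qquad v=0 .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
A \emph{word of length $j\ge0$} is a string $i_1\cdots i_j\sigma$, where $i_1,\dots,i_j\in[m]$ and $\sigma$ comes from an infinite list of other symbols. Let $\mathcal W$ be the vector space with the words as a basis, and let $\mathcal W_0$ be the span of the words of length zero. Let $L_i$ be the linear map that prefixes the letter $i$. Then $\mathcal W=\mathcal W_0\oplus L_1\mathcal W\oplus\dots\oplus L_m\mathcal W$.

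We construct, by induction on $s$, an injective linear map $\iota:X_s\to\mathcal W$ with
\[
\iota(A_iv)=L_i\iota(v)\quad(v\in U_s),\qquad\iota(X_s)\subset\mathcal W_0+\sum_iL_i\iota(U_s).
\]
Send the $b_i$ to distinct words of length zero. At step $s$, if $d_s\notin X_{s-1}$, send $d_s$ to an unused word of length zero. Then set $\iota(A_id_s)=L_i\iota(d_s)$, which freeness allows. If $\sum_ic_iL_i\iota(d_s)$ lies in $\mathcal W_0+\sum_iL_i\iota(U_{s-1})$, then $c_i\iota(d_s)\in\iota(U_{s-1})$ and hence $c_i=0$ for every $i$. So $\iota$ remains injective.

(i) Compose $\iota$ with the linear functional that sends each word of length $j$ to $\mu^j$, and let $g_\mu$ represent the composition.

(ii) If $d\notin X_t$, extend $\iota$ by sending $d$ to an unused word of length zero. Suppose that for each $\lambda\in O$ some $v_\lambda\ne0$ violates (\ref{chain}). Choose a longest word occurring in $\iota(v_\lambda)$. Only finitely many words can be chosen, so they partition $O$ into finitely many sets $O_\omega$. For at least one $\omega$, no nonzero homogeneous polynomial vanishes identically on $O_\omega$. Otherwise a product of such polynomials would vanish on $O$, which is impossible.

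Fix this $\omega$. Let $\pi_j(v)\in(\R^m)^{\otimes j}$ collect the coefficients of the words $i_1\cdots i_j\omega$ in $\iota(v)$. For $\lambda\in O_\omega$ and $0\le j\le\ell$,
\[
\pi_j(A_\lambda^jv_\lambda)=c_\lambda\lambda^{\otimes j}\ \text{ with }c_\lambda\ne0,\qquad\pi_j(A_\lambda^{j'}v_\lambda)=0\ \text{ for }j'<j .
\]
By the choice of $\omega$, the tensors $\lambda^{\otimes j}$ with $\lambda\in O_\omega$ span the symmetric tensors of order $j$. So the vectors $A_\lambda^jv_\lambda$ add at least $\binom{j+m-1}{m-1}$ dimensions to the span of those with smaller exponents. Summing over $j\le\ell$ gives $\dim U_{t+1}\ge\binom{\ell+m}{m}$, a contradiction.
\end{proof}

We can now construct the oracle.

\begin{proposition}\label{oracle}
Let $N=\binom{\ell+m}{m}-1$, $n=(2\ell+2)(m+1)(N+1)$ and $\tau>0$. Let $\Theta\subset[1,2]$ have $2\ell+1$ points. For every first-order method and every $t\le N$, there are a free history of length $t$ in $\R^n$, matrices $K_i$ as in (\ref{K}), and $\lambda\in\Delta_m$ with positive entries, such that:
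\begin{itemize}
\item[(a)] when the method receives the gradients $b_i+A_ix^k$, its points $x^0,\dots,x^t$ lie in $U_t$;
\item[(b)] $A_i-A_j=\tau(K_i-K_j)$ on $U_t$ for all $i,j$;
\item[(c)] $A_\lambda:U_t\to X_t$ has height at most $\ell$ and a strict resolution on $\Theta$.
\end{itemize}
\end{proposition}
\begin{proof}
For $t=0$ take any orthonormal $b_i$, any positive $\lambda$, and $W_\theta=I/|\Theta|$. Suppose that the assertion holds for some $t<N$. The method now determines $x^{t+1}$. Choose a unit vector $d=d_{t+1}\perp U_t$ with $x^{t+1}\in U_{t+1}$, and put $X=X_t+\R d$. Since $\dim X_t\le m+(m+1)t$, the space $\R^n$ is large enough for all the choices below.

\emph{Step 1: moving the weights.} By (b) and (c), we have $I\in\mathcal S(A_{\lambda'})$ for every $\lambda'\in\Delta_m$. By Lemma \ref{stab}, $A_{\lambda'}$ has a strict resolution on $\Theta$ for all $\lambda'$ near $\lambda$. By Lemma \ref{free}(ii), one such $\lambda'$ with positive entries satisfies (\ref{chain}). Rename it $\lambda$ and extend its strict resolution to $X$. Let $\hat A$ and $E_\theta$ be given by Lemma \ref{dil}. Then
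\begin{equation}\label{ker}
X\cap\ker E_\theta=(A_\lambda-\theta)U_t\qquad(\theta\in\Theta).
\end{equation}

\emph{Step 2: the vector $y=\hat Ad$ is not in $X$.} Suppose that $y\in X$. As $E_\theta(y-\theta d)=0$, relation (\ref{ker}) gives $v_\theta\in U_t$ with $y-\theta d=(A_\lambda-\theta)v_\theta$. Thus $d-v_\theta$ is an eigenvector of $\hat A$ for $\theta$. These eigenvectors span an $\hat A$-invariant subspace of $U_{t+1}$ of dimension $2\ell+1$. On that subspace, the requirements $v,\hat Av,\dots,\hat A^{\ell-1}v\in U_t$ are $\ell$ homogeneous linear equations. They have a nonzero solution, which contradicts (\ref{chain}).

\emph{Step 3: the answer.} Choose the new vectors $f_i=f_{t+1,i}$ in (\ref{K}) to be also orthogonal to $X+\R y$. Update the $K_i$ and define
\[
A_id=y+\tau(K_i-K_\lambda)d .
\]
Then (a) and (b) hold, and $A_\lambda d=y$. Modulo $X$ we have $A_id=y+\tau(f_i-f_\lambda)$. If $\sum_ic_iA_id\in X$, then $\sum_ic_i=0$ by Step 2, and consequently $\sum_ic_if_i=0$. So all $c_i$ vanish and the new history is free.

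\emph{Step 4: property (c).} By Step 2, $A_\lambda$ maps every vector of $U_{t+1}\setminus U_t$ outside $U_{t+1}$. If $v,\dots,A_\lambda^\ell v\in U_{t+1}$, then all but possibly the last of these vectors lie in $U_t$, and (\ref{chain}) gives $v=0$. The height is therefore at most $\ell$.

The compressions of the $E_\theta$ to $X+\R y$ form a resolution of $A_\lambda:U_{t+1}\to X+\R y$. To see that it is strict, let $E_\theta(v+cy)=0$ with $v\in X$. Then $E_\theta(v+c\theta d)=0$, and (\ref{ker}) yields
\[
v+cy=(v+c\theta d)+c(A_\lambda-\theta)d\in(A_\lambda-\theta)U_{t+1}.
\]
It remains to extend this strict resolution to $X_{t+1}$, as described before Lemma \ref{dil}.
\end{proof}

To finish, we insert one small eigenvalue that the method has not detected, and we make $\lambda$ the multiplier.

\begin{theorem}\label{lower}
For $m\ge2$, $r\ge4$ and every $\varepsilon\in[0,1)$,
\[
\binom{\lfloor r/2\rfloor+m-1}{m}\le N_\varepsilon(m,r)\le\binom{r+m}{m}.
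\]
In particular, $N_\varepsilon(m,r)=\Theta(r^m)$ for fixed $m$. The lower bound already holds for problems whose multiplier is unique and has positive entries.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{upper}. For the lower bound, fix a method and apply Proposition \ref{oracle} with $\ell=\lfloor r/2\rfloor-1$, $\tau=1/(100m)$ and $t=N$. Write $U=U_N$ and $X=X_N$.

\emph{A small eigenvalue.} The vectors $g_\mu$ of Lemma \ref{free}(i) are bounded for $0<\mu<1/2$. The operator $W_\mu=\delta^2g_\mu g_\mu^T$ vanishes on $(A_\lambda-\mu)U$, so $I-W_\mu\in\mathcal S(A_\lambda)$. By Lemma \ref{stab} we can fix $\delta>0$, independent of $\mu$, such that $\delta\nm{g_\mu}\le1/2$ and $(A_\lambda,I-W_\mu)$ has a resolution on $\Theta$. Adding $W_\mu$ gives a resolution of $A_\lambda$ on $\Theta\cup\{\mu\}$.

Lemma \ref{dil} now provides a symmetric extension $\hat A$ of $A_\lambda$ with at most $2\ell+2\le r$ distinct eigenvalues, among which $\mu$ is simple. With a suitable sign, its unit eigenvector $z$ satisfies $\dual{z,v}=\delta\dual{g_\mu,v}$ for $v\in X$. Hence
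\[
\dual{z,b_i}=\delta,\qquad z\perp(A_i-A_\lambda)U,\qquad\nm{P_Uz}\le\tfrac12,
\]
where $P_U$ is the orthogonal projector onto $U$. Define
\[
\bar x=-\hat A^{-1}b_\lambda=-(\delta/\mu)z+x',\qquad\text{where }x'\perp z\text{ and }\nm{x'}\le1 .
\]

\emph{The individual Hessians.} Let $w=(z-P_Uz)/\nm{z-P_Uz}^2$. Then $w\perp U$, $\dual{w,z}=1$ and $\nm w\le2$. Put
\[
D_i=\tau(I-wz^T)(K_i-K_\lambda)(I-zw^T).
\]
We have $D_i=A_i-A_\lambda$ on $U$, $D_iz=0$, $D_\lambda=0$ and $\nm{D_i}\le36\tau<1/2$. For small $\mu$ set
\[
\bar A_i=\hat A+D_i+\beta_iww^T,\qquad
\beta_i=-\frac{\dual{x',D_ix'}+2\dual{b_i-b_\lambda,x'}}{\dual{w,\bar x}^2}.
\]
Since $|\dual{w,\bar x}|\ge\delta/\mu-2$, we have $\beta_i=O(\mu^2)$. Also $\hat A+D_i\succeq\mu I$, because this matrix acts as $\mu$ on $z$ and is at least $\frac12I$ on $z^\perp$. So $\bar A_i\succ0$ for small $\mu$.

Consider (\ref{MOP}) with the data $\bar A_i,b_i$. Each $\bar A_i$ agrees with $A_i$ on $U$, so the method generates the same points $x^0,\dots,x^N$. As $\beta_\lambda=0$, we have $\bar A_\lambda=\hat A$. The choice of $\beta_i$ gives
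\[
F_i(\bar x)-F_\lambda(\bar x)=\tfrac12\dual{x',D_ix'}+\dual{b_i-b_\lambda,x'}+\tfrac12\beta_i\dual{w,\bar x}^2=0 .
\]
Thus (\ref{kkt}) holds, $\bar x=x^*$, and the problem belongs to $\mathcal Q(m,r)$. Moreover,
\[
\nm{\nabla F_i(x^*)-(b_i-b_\lambda)}\le36\tau+O(\mu)<1/\sqrt m .
\]
Since the $b_i$ are orthonormal, the gradients $\nabla F_i(x^*)$ are affinely independent, and the multiplier is unique.

\emph{The merit function.} As $\mu\to0$,
\[
u_0(x^0)=\tfrac12\dual{b_\lambda,\hat A^{-1}b_\lambda}\ge\delta^2/(2\mu)\to\infty,
\]
while the values $F_i(x^k)$ for $k\le N$ do not depend on $\mu$. By (\ref{merit}), for small $\mu$ we have $u_0(x^k)>\varepsilon u_0(x^0)$ for all $k\le N$. Therefore $N_\varepsilon(m,r)\ge N+1=\binom{\ell+m}{m}$.
\end{proof}

\subsection{Lower bound for a bounded condition number}
The proof of Theorem \ref{lower} gives no control of the condition number. For such control we need a quantitative substitute for Lemma \ref{stab}. The next lemma shows that if $U$ contains no approximate eigenvector, then the spectrum can be moved onto any fine grid with no change on $U$. It is a relative of Krein's theorem on extensions that preserve one spectral gap \cite{K}.

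\begin{lemma}\label{round}
Let $B:U\to X$ satisfy $I\in\mathcal S(B)$, $\nm B\le2$ and, for some $\gamma>0$,
\[
\nm{(B-t)u}\ge\gamma\nm u\qquad\text{for all }t\in\R,\ u\in U .
\]
Divide $[-7,7]$ into $\nu\ge30000/\gamma^2$ equal closed intervals, and let $\Theta$ consist of one point from each. Then $B$ has a resolution on $\Theta$.
\end{lemma}
\begin{proof}
Let $\mathcal C\subset\mathcal S(B)$ be the convex cone of those $G$ for which $(B,G)$ has a resolution on $\Theta$. It is closed, because $0\preceq W_\theta\preceq G$. We first show that every $G\in\mathcal S(B)$ with $\nm{G-I}\le1/2$ is at distance less than $1/2$ from $\mathcal C$.

Give $X$ the inner product $\dual{\cdot,G\,\cdot}$. Let $P$ be the corresponding orthogonal projector onto $U$, and let $*$ denote the corresponding adjoint. The operator $BP+(BP)^*(I-P)$ is self-adjoint and extends $B$. In this inner product $BP$ has norm at most $2\sqrt3$, so the eigenvalues of the extension lie in $[-7,7]$. Let $E_t$ be its spectral projectors. The operators $W_t=GE_t$ form a resolution of $(B,G)$ on its spectrum.

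Assign each eigenvalue $t$ to an interval containing it, and let $\theta=\theta(t)$ be the point of $\Theta$ chosen from that interval. Put
\[
R_t=I+(\theta-t)(B-\theta)^+,
\]
where the pseudoinverse $(B-\theta)^+:X\to U$ has norm at most $1/\gamma$. Then $R_t(B-\theta)u=(B-t)u$ for $u\in U$. Hence $R_t^TW_tR_t$ vanishes on $(B-\theta)U$, and $G'=\sum_tR_t^TW_tR_t\in\mathcal C$.

The operators $W_t$ assigned to one interval sum to at most $\frac32I$. So for a unit vector $v$,
\[
\sum_t\nm{W_t^{1/2}(R_t-I)v}^2\le\nu\Big(\frac{14}{\nu}\Big)^2\frac{3}{2\gamma^2}\le\frac1{100}.
\]
The triangle inequality gives $|\,\nm v_{G'}-\nm v_G|\le0.1$. Therefore $\nm{G'-G}\le0.1(2\sqrt{3/2}+0.1)<1/2$.

Now suppose that $I\notin\mathcal C$. There is a linear functional $\psi$ of norm one on $\mathcal S(B)$ with $\psi\ge0$ on $\mathcal C$ and $\psi(I)<0$. Choose $Z\in\mathcal S(B)$ with $\nm Z=\psi(Z)=1$. Then $G=I-Z/2$ satisfies $\psi(G)<-1/2$, so its distance from $\mathcal C$ exceeds $1/2$. This is a contradiction.
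\end{proof}

A subspace of small dimension cannot contain approximate eigenvectors for all weights.

\begin{lemma}\label{weight}
Let $m\ge2$, let $K_i$ be as in (\ref{K}), and let $U=\Span\{d_s\}$. Let $M\ge\max\{8,8\dim U\}$ be an integer and $\ell=\lceil32M^{2/(m-1)}\ln M\rceil$. Then there is a unit vector $\xi\in\R^m_+$ such that
\[
\nm{(K_\xi-t)u}\ge\frac{\nm u}{4\ell^2}\qquad\text{for all }t\in\R,\ u\in U .
\]
\end{lemma}
\begin{proof}
Define $\vartheta\in(0,\pi/2)$ by $\sin\vartheta=\frac14M^{-1/(m-1)}$. A spherical cap of angular radius $\vartheta$ has relative area at most $\sin^{m-1}\vartheta$, since its convex hull lies in a ball of radius $\sin\vartheta$. Take a maximal family of unit vectors in $\R^m_+$ with pairwise angles at least $\vartheta$. Its caps cover the nonnegative part of the sphere, so it has at least $2^{-m}4^{m-1}M\ge M$ members. Keep $M$ of them, say $\xi^1,\dots,\xi^M$. Because
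\[
\cos^\ell\vartheta\le\exp(-\ell\sin^2\vartheta/2)\le1/M,
\]
the Gram matrix of the tensors $(\xi^a)^{\otimes\ell}$ has norm at most $2$.

Put $T_i=S_i^T$. These matrices map into $U$, and $\sum_i\nm{T_iv}^2\le\nm v^2$ by Bessel's inequality. Consequently, for every $v$,
\[
\sum_{a=1}^M\nm{T_{\xi^a}^\ell v}^2\le2\sum_{i_1,\dots,i_\ell}\nm{T_{i_1}\cdots T_{i_\ell}v}^2\le2\nm v^2 .
\]
Sum this over $v=d_s$. For some $\xi=\xi^a$ we get $\sum_s\nm{T_\xi^\ell d_s}^2\le2\dim U/M\le1/4$. Hence the restriction $T$ of $T_\xi$ to $U$ satisfies $\nm{T^\ell}\le1/2$.

Since $T_\xi S_\xi=P_U$, we have $\nm{T_\xi}\le1$ and $\nm{K_\xi}\le2$. The Neumann series gives $\nm{(I-\zeta T)^{-1}}\le2\ell$ for complex $\zeta$ with $|\zeta|=1$. If $|t|\le2$, write $t=\zeta+\bar\zeta$ with $|\zeta|=1$. Then
\[
T_\xi(K_\xi-t)u=(I-tT+T^2)u=(I-\zeta T)(I-\bar\zeta T)u,
\]
which proves the bound. If $|t|>2$, then $\nm{(K_\xi-t)u}\ge\nm{(K_\xi-2\operatorname{sign}t)u}$, because the spectrum of $K_\xi$ lies in $[-2,2]$.
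\end{proof}

We combine these lemmas with the classical tridiagonal example \cite[Section 2.1]{Nes}.

\begin{theorem}\label{robust}
There is an absolute constant $C$ with the following property. Let $m\ge2$, $\kappa\ge35^2$ and
\[
r\ge C\sqrt m\,\kappa^{8/(m-1)}\ln^5\kappa .
\]
For every first-order method there is a problem in $\mathcal Q(m,r)$, with condition number at most $\kappa$, on which
\[
u_0(x^k)\ge0.7\,u_0(x^0)>0\qquad\text{for all }k\le\sqrt\kappa/35 .
\]
\end{theorem}
\begin{proof}
Put $N=\lfloor\sqrt\kappa/35\rfloor$, $p=10N$, $\tau=10^{-3}$ and $M=8N^2\le\kappa$. Take $\ell$ from Lemma \ref{weight}. Set $\nu=30000(4\ell^2)^2$, $q=(2\nu+m+1)N^2$ and $n=pq+N$.

For $x=(x_1,\dots,x_p)\in(\R^q)^p$, with $x_{p+1}=0$, define
\[
\nm x_H^2=\sum_{j=1}^p\nm{x_j-x_{j+1}}^2,\qquad\nm x_{H'}^2=\sum_{j=N+1}^p\nm{x_j-x_{j+1}}^2 .
\]
Thus $H=H_0\otimes I$ with $H_0$ tridiagonal, $p^{-2}I\preceq H\preceq4I$ and $0\preceq H'\preceq H$. Let $b=(e,0,\dots,0)$, where $e$ is a unit vector.

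\emph{Step 1: the answers.} We embed $(\R^q)^p$ in $\R^n$ by isometries $J_1,\dots,J_p:\R^q\to\R^n$ with mutually orthogonal ranges. All Hessians will be the identity on the orthogonal complement of the image. On the image we answer according to
\begin{equation}\label{base}
b_i=b,\qquad A_i=H_0\otimes(I+\tau K_i).
\end{equation}
Choose $J_1$ arbitrarily. When the method presents $x^k$, $1\le k\le N$, choose $J_{k+1}$ with range orthogonal to $x^1,\dots,x^k$. Extend the orthonormal list $(d_s)$ in $\R^q$ so that its span contains $J_1^Tx^k,\dots,J_k^Tx^k$, and extend the $K_i$ by (\ref{K}). The isometries left over at the end are chosen with ranges orthogonal to all the queries.

The blocks of $x^k$ with index greater than $k$ vanish, so each answer depends only on choices already made. The final space $U=\Span\{d_s\}$ has dimension at most $N^2$.

\emph{Step 2: the aggregated Hessian.} Take $\xi$ from Lemma \ref{weight}, and put $\lambda=\rho\xi\in\Delta_m$, where $m^{-1/2}\le\rho\le1$. Let $\eta=7\tau/(\nu\sqrt m)$. Fix an eigenvalue $h$ of $H_0$. The map $t\mapsto h(1+\tau\rho t)$ sends each of the $\nu$ intervals of Lemma \ref{round} onto an interval whose endpoints have ratio at least $1+\eta$. Every such image contains an integer power of $1+\eta$. Choose the points of $\Theta$ as preimages of these powers.

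Apply Lemmas \ref{round} and \ref{dil} to $K_\xi:U\to U+K_\xi U$. We obtain a symmetric matrix $B_h$ on $\R^q$ that agrees with $K_\xi$ on $U$ and satisfies $\nm{B_h}\le7$. All eigenvalues of $h(I+\tau\rho B_h)$ are powers of $1+\eta$. With $P_h$ the spectral projectors of $H_0$, set
\[
\hat A=\sum_hP_h\otimes h(I+\tau\rho B_h).
\]
This matrix agrees with $H_0\otimes(I+\tau K_\lambda)$ on $\R^p\otimes U$, and $(1-7\tau)H\preceq\hat A\preceq(1+7\tau)H$.

\emph{Step 3: the multiplier.} Let $\bar x=-\hat A^{-1}b$ and $y=-H^{-1}b$. We have $y_j-y_{j+1}=-e$ for every $j$, so $\nm y_H^2=p$ and $\nm y_{H'}^2=0.9p$. Also
\[
\nm{\bar x-y}_H\le\frac{7\tau}{1-7\tau}\sqrt p\le0.01\sqrt p .
\]
It follows that $\nm{\bar x}_{H'}^2\ge\frac12\nm{\bar x}_H^2$. Define
\[
D_i=\tau H_0\otimes(K_i-K_\lambda),\qquad\beta_i=-\frac{\dual{\bar x,D_i\bar x}}{\nm{\bar x}_{H'}^2},\qquad\bar A_i=\hat A+D_i+\beta_iH' .
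\]
Then $-4\tau H\preceq D_i\preceq4\tau H$ and $|\beta_i|\le8\tau$, so $\frac12H\preceq\bar A_i\preceq\frac32H$.

Consider the problem with the data $\bar A_i,b$, extended to $\R^n$ as in Step 1. All eigenvalues lie in $[1/(2p^2),6]$, so the condition number is at most $1200N^2\le\kappa$. The matrix $H'$ annihilates vectors supported on the first $N$ blocks, so the answers given by (\ref{base}) are correct for this problem. Furthermore, $\bar A_\lambda=\hat A$, and all the values $F_i(\bar x)$ are equal. Hence $\bar x=x^*$ and $\lambda$ is a multiplier. Every eigenvalue of the aggregated Hessian is a power of $1+\eta$, so the number of distinct eigenvalues is at most
\[
1+\frac{\ln\kappa}{\ln(1+\eta)}=O(\sqrt m\,\ell^4\ln\kappa)=O\big(\sqrt m\,\kappa^{8/(m-1)}\ln^5\kappa\big).
\]

\emph{Step 4: the merit function.} If $x$ is supported on the first $N$ blocks, then $|\dual{b,x}|\le\nm{x_1}\le\sqrt N\nm x_H$. Thus
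\[
F_i(x)\ge\tfrac14\nm x_H^2-\sqrt N\nm x_H\ge-N .
\]
The component of $x^k$ outside the image only increases $F_i$, so $F_i(x^k)\ge-N$ for $k\le N$. On the other hand, $u_0(x^0)=\frac12\dual{b,\hat A^{-1}b}\ge p/3=10N/3$. The assertion follows from (\ref{merit}).
\end{proof}

\begin{remark}
Nesterov's minimax scheme \cite[Section 2.3]{Nes} uses one Jacobian evaluation per step. If the condition number is at most $\kappa$, its $k$th iterate $z^k$ satisfies $\varphi(z^k)-\varphi(x^*)\le2(1-\kappa^{-1/2})^ku_0(x^0)$. The order $\sqrt\kappa$ in Theorem \ref{robust} is therefore optimal. For $m=\lceil\ln\kappa\rceil$ the theorem applies with $r=O(\ln^{11/2}\kappa)$. For each $c>0$, a fixed number of objectives suffices to apply it with $r=O(\kappa^c)$.
\end{remark}

\begin{remark}
The problems constructed for Theorem \ref{robust} have a common linear term and satisfy $\bar A_i\preceq3\bar A_j$ for all $i,j$. The loss is thus not caused by the imbalance among objectives that Barzilai-Borwein scaling is designed to remove.
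\end{remark}

\section{Conclusions}\label{sec5}
Not knowing the weights leaves the $\sqrt\kappa$ bound intact, but it raises the cost of finite termination from order $r$ to order $r^m$. Subspace minimization attains the latter order. No deterministic first-order method improves on it uniformly in the dimension and the condition number, whatever conjugate parameter, subspace, model or memory it uses. With logarithmically many objectives, a polylogarithmic number of distinct eigenvalues need not improve on $\sqrt\kappa$ at all.

Three questions remain open:
\begin{itemize}
\item The two bounds of Theorem \ref{lower} differ by a factor that tends to $2^m$ as $r\to\infty$. We do not know the exact constant.
\item Theorem \ref{robust} gives $r=o(\sqrt\kappa)$ only when $m\ge18$. The joint dependence on $r$ and $\kappa$ is not determined, in particular for two objectives.
\item Both oracles adapt to the queries, so the proofs do not cover randomized methods.
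\end{itemize}

\end{document}
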